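# Sealed Reports and the Robustness of Sequential Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ball, Fudenberg and Morris (2026) show that small information perturbations undo the sequential implementation of any rule that violates Bayesian monotonicity. They give one example that survives conditionally independent perturbations and one that survives perturbations with known payoff types. I show that either restriction supports a general possibility theorem if reports can be kept secret. Suppose that there are at least three players, that the designer can use lotteries, and that she can pay a nonnegative bounty to one player who strictly prefers the rule to some fixed decision. Suppose also that the other players' types satisfy a preference-diversity condition. Then every strictly incentive compatible social choice function is exactly implemented by a finite two-stage mechanism with sealed reports. Under every small perturbation in either class, every pure or mixed sequential equilibrium errs with probability at most proportional to the size of the perturbation. Secrecy does not help against unrestricted perturbations, but it matters under conditional independence. In a private-values example, no two-stage mechanism with observed actions is robust, nor is any longer one with an equilibrium that satisfies a support restriction.

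## 1. Introduction

A multi-stage mechanism can eliminate an unwanted equilibrium by letting one player challenge the others and then testing the preferences of those challenged. Ball, Fudenberg and Morris (2026), henceforth BFM, identify a weakness in this method. Under a small information perturbation, an unexpected challenge can persuade players who lied that their lies were true, so they pass the test. BFM's perturbations violate both *known payoff types* (KPT) and *conditional independence* (CI), and their two examples show that each violation matters. I ask whether a designer can exploit these restrictions systematically, and what the players should be allowed to see if she does.

Conditional independence is the harder case. It does not stop an unexpected move from convincing everyone of an arbitrary state, whatever their signals. The main observation of this paper is that, under CI, this kind of persuasion can be detected as long as the players have not seen one another's reports.

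Theorem 1 turns the observation into a mechanism. There are at least two *agents* and one further player, the *monitor*. All of them may be privately informed, types may be correlated, and values may be interdependent. The designer can randomize and can pay the monitor a bounty, but she cannot fine anyone. I assume that the social choice function is strictly incentive compatible, that every type of the monitor strictly prefers it to some fixed decision, and that the agents' types have distinct preferences in the sense of Definition 2. Then a single finite two-stage mechanism handles both classes of perturbations. Under any CI or KPT perturbation of small size $\eta$, every sequential equilibrium selects the right decision and pays no bounty with probability $1-O(\eta)$. Mixed equilibria are included, so the conclusion is never vacuous. The theorem covers an open set of environments in which Bayesian monotonicity fails.

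To see the idea, suppose that the monitor calls an audit. Under CI, the audit can change the agents' beliefs about the state, but it cannot change their beliefs about how each state generates signals. An agent therefore distrusts his signal only if the audit has made the corresponding payoff type very unlikely. In that case another agent regards one of his possible reports as very unlikely, and is willing to bet against it. The mechanism pays the monitor if an agent takes such a bet or displays preferences that contradict his own report. Hence a deception makes an audit profitable however the audit is interpreted.

Three further results describe the role of secrecy. Sealed reports give no protection against unrestricted perturbations (Proposition 1). They are unnecessary under KPT if the agents have private values (Proposition 2). Under CI they matter even with private values: an example covered by Theorem 1 has no robust observed-action mechanism with two stages, or with more stages and an equilibrium whose belief supports never expand (Proposition 3).

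Section 2 gives an example, and Sections 3 and 4 set up the model. Section 5 presents the main theorem, Section 6 the results on secrecy, and Section 7 the remaining questions. Proofs are in the appendix.

### 1.1 Related literature

Jackson (1991) shows that Bayesian monotonicity is necessary for Bayes–Nash implementation. Bergin and Sen (1998), Duggan (1998) and Baliga (1999) go beyond this condition with multi-stage mechanisms, holding the information structure fixed. BFM extend the critique of Aghion et al. (2012) to that setting, using perturbations in the tradition of Fudenberg, Kreps and Levine (1988). BFM's Propositions 1 and 2 are the results closest to mine. Each concerns one private-values environment and pure equilibria. Unlike Theorem 1, they use neither lotteries nor money.

Starting from complete information, Eccles and Wegner (2016), Chen et al. (2023) and Echenique and Núñez (2026) establish the robustness of two-stage mechanisms to restricted perturbations, such as private-value perturbations. Chen, Kunimoto and Sun (2023) obtain continuous implementation under payoff knowledge, assuming a generic correlation condition and using small transfers on and off the path. Theorem 1 allows independent types and allows players to doubt their own payoff types. I know of no earlier general possibility result for sequential implementation under CI perturbations.

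Several parts of the mechanism are borrowed. Challenges come from Moore and Repullo (1988). Separating lotteries come from virtual implementation (Abreu and Matsushima 1992; Serrano and Vohra 2005), where they are used on the path and leave an error even without perturbations. Bets on others' reports appear in Crémer and McLean (1988), and Bergemann, Morris and Takahashi (2017) elicit preferences over report-contingent lotteries. With unrestricted side payments, Bayesian monotonicity is a weak condition (Matsushima 1993). The next example shows that it remains restrictive when only a bounty is available.

## 2. Motivating example

Two agents have independent, uniform payoff types in $\{0,1\}$. The monitor has no private information. There is a decision $a^r$ for each $r\in\{0,1\}^2$, and a fallback decision $a^\circ$. All three players have the utility function

$$
u(a^\circ,\theta)=0,\qquad
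u(a^r,\theta)=\begin{cases}2&\text{if } r=\theta,\\ 1&\text{if } r \text{ and }\theta\text{ differ in one coordinate},\\ 3&\text{if they differ in both.}\end{cases}
$$

The designer wants $f(\theta)=a^\theta$.

### 2.1 Equilibria

Truth-telling is a strict equilibrium of the direct mechanism. So is the deception $\alpha$ under which both agents always lie, and nobody can be induced to expose it. The agents already receive their best payoff. For the monitor, note that $u(a,\alpha(r))\le u(a,r)+1$ for all $a$ and $r$. Thus any report-contingent scheme of lotteries and bounties that is worth at most $2$ under truth-telling is worth at most $3$ under $\alpha$. So $f$ is not Bayesian monotone.

This conclusion holds for all nearby priors $\pi$ and utilities. The agents still receive their best payoff under $\alpha$. Let $u_0$ be the monitor's utility and $\lambda=\max_r\pi(\alpha(r))/\pi(r)$. The inequalities

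$$
\pi(\alpha(r))\,[u_0(a,\alpha(r))-u_0(a^r,\alpha(r))]\le\lambda\,\pi(r)\,[u_0(a,r)-u_0(a^r,r)]
$$

are strict in the example for $a\ne a^r$, so they persist. They imply that the monitor's gain from any scheme under $\alpha$ is at most $\lambda$ times his gain under truth-telling.

### 2.2 Perturbations

Now let the monitor call an audit in which each agent chooses among lotteries. If the agents trust their signals, their choices expose $\alpha$. But suppose that, with small probability, both agents' signals are flipped and only the monitor learns this. The agents can attribute an unexpected audit to that event. They then believe that their reports were correct, and the audit finds nothing.

CI excludes this perturbation, because the monitor knows something about the agents' errors that is not explained by the state. It does allow a rare monitor who knows that the state is $(0,0)$. An audit attributed to him convinces both agents of that state, whatever their signals. However, agent 1 is then nearly sure that agent 2 received signal $0$. If reports are sealed, agent 1 will bet on agent 2's report at odds that he would otherwise refuse, and the designer can treat this bet as evidence.

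## 3. Implementation setting

**Environment.** The players are the monitor, $0$, and the agents, $N=\{1,\dots,n\}$. The set of payoff-type profiles $\Theta=\prod_{i=0}^n\Theta_i$ is finite, and the common prior $\pi$ has full support. The set $A$ of decisions is finite, and player $i$ has utility $u_i(a,\theta)$. An *outcome* is a lottery over $A$ together with a bounty $b\ge0$, which is added to the monitor's utility.

Let $L$ be the space of vectors in $\mathbb R^A$ whose coordinates sum to zero, with the Euclidean norm. Write $u_i(\theta)\in L$ for $u_i(\cdot,\theta)$ minus its average. This normalization changes no incentives.

**Social choices.** A social choice function (SCF) is a map $f:\Theta\to A$. It is *strictly incentive compatible* if, for every player $i$ and all $r_i\neq\theta_i$,

$$
\mathbb E\big[u_i(f(\theta),\theta)-u_i(f(r_i,\theta_{-i}),\theta)\mid\theta_i\big]>0. \tag{1}
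$$

A deception is a profile $\alpha$ of maps $\alpha_i:\Theta_i\to\Theta_i$. The SCF is *Bayesian monotone* if, whenever $f\circ\alpha\ne f$, there are a player $i$ and a map $y$ from $\Theta_{-i}$ to outcomes such that no type of $i$ strictly prefers $y$ to $f$, while some type strictly prefers $y\circ\alpha_{-i}$ to $f\circ\alpha$.

**Definition 1 (Stake).** The monitor *has a stake in* $f$ if there is $a^\circ\in A$ such that, for every $\theta_0$,

$$
\mathbb E\big[u_0(f(\theta),\theta)-u_0(a^\circ,\theta)\mid\theta_0\big]>0. \tag{2}
$$

For agent $i$, let $X_i=\prod_{j\in N\setminus\{i\}}\Theta_j$, and write states as $(\theta_0,\theta_i,x)$ with $x\in X_i$.

**Definition 2 (Distinct types).** The agents *have distinct types* if the following hold for each $i\in N$.

- (a) $0\notin\operatorname{conv}\{u_i(\theta):\theta\in\Theta\}$.
- (b) The vectors $\mathbb E[u_i(\theta)\mid\theta_i]$, for $\theta_i\in\Theta_i$, point in different directions.
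- (c) For all $r_i\ne\theta_i$, there is $x\in X_i$ such that the convex cones generated by $u_i(\Theta_0\times\{r_i\}\times\{x\})$ and by $u_i(\Theta_0\times\{\theta_i\}\times X_i)$ meet only at $0$.

Part (a) says that the agent strictly prefers some lottery to another in every state. Part (b) is the type diversity condition of Serrano and Vohra (2005). Part (c) says that some news about the other agents gives type $r_i$ preferences that type $\theta_i$ could not have under any belief.

With private values, (b) and (c) both say that different types rank lotteries differently. All three parts hold if the vectors $u_i(\theta)$ are linearly independent. This is true in Section 2, and it is generic when $|A|>|\Theta|$.

**Mechanisms.** A *mechanism* is a finite extensive game form with perfect recall. It has *observed actions* if play proceeds in stages and all moves become public after each stage, as in BFM. Sequential equilibria may be mixed unless stated otherwise, so they always exist.

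## 4. Information perturbations

I use BFM's definitions. An *information structure* $(T,t^*,\hat\pi)$ consists of finite type sets $T_i$, injections $t_i^*:\Theta_i\to T_i$, and a prior $\hat\pi\in\Delta(\Theta\times T)$ under which every type has positive probability. The types $t_i^*(\theta_i)$ are *distinguished*. Let $\pi\otimes t^*$ put probability $\pi(\theta)$ on $(\theta,t^*(\theta))$. The *size* of the structure is $\eta=\|\hat\pi-\pi\otimes t^*\|_{\rm TV}$.

The structure satisfies KPT if each player's type determines his payoff type. It satisfies CI if the players' types are independent conditional on $\theta$. The unperturbed environment has size $0$ and satisfies both.

The *error* of a strategy profile is the probability that the outcome differs from $f(\theta)$ with zero bounty.

**Definition 3 (Robust implementation).** A mechanism *implements $f$ robustly* to a class of information structures if, for every $\delta>0$, every sequential equilibrium under every sufficiently small structure in the class has error at most $\delta$.

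For the classes considered here, this requires every sequential equilibrium under $\pi$ to induce $f$ exactly.

## 5. Robustness of sequential implementation

**Theorem 1 (Robust implementation with sealed reports).** *Suppose that $n\ge2$, the agents have distinct types, $f$ is strictly incentive compatible, and the monitor has a stake in $f$. Then there are a two-stage mechanism and constants $\bar\eta,C>0$ with the following properties.*

1. *Under every information structure of size $\eta<\bar\eta$ that satisfies CI or KPT, every sequential equilibrium has error at most $C\eta$.*
2. *Under $\pi$, the mechanism has a pure sequential equilibrium.*

The constants do not depend on the number of types in the perturbation. The hypotheses hold throughout a neighborhood of the example in Section 2, where Bayesian monotonicity fails.

The mechanism is as follows. Let $v_i(r_i)$ be the unit vector in the direction of $\mathbb E[u_i(\theta)\mid\theta_i=r_i]$.

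1. Every player submits a sealed report $r_i\in\Theta_i$. The monitor also submits a sealed audit level $k\in\{0,\dots,K\}$. If $k=0$, the game ends with decision $f(r)$ and no bounty.
2. If $k>0$, the agents are told only that there is an audit. Each agent $i$ chooses a contingent adjustment $y_i:X_i\to L$ from a finite menu $Y_i$.

After an audit, the decision is $f(r)$ with probability $1-k/K$. Otherwise it is drawn from the *audit lottery*

$$
\ell^\circ+s\sum_{i\in N}\big[v_i(r_i)+s'\,y_i(r_{N\setminus\{i\}})\big], \tag{3}
$$

where $\ell^\circ$ is a full-support lottery near $a^\circ$ and $s,s'$ are small. Agent $i$ *raises an alarm* if $y_i$ is far from anything that type $r_i$ would choose if the other agents were truthful and the audit were informative only about $\theta_0$. The monitor receives a bounty $b_k$ if some agent raises an alarm, and nothing otherwise. The appendix specifies the menus, the alarm rule and the constants.

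The proof has three steps. The first shows that if alarms are unlikely, then the agents are nearly truthful. An agent who raises no alarm must regard every report of the others as reasonably likely. Under CI, this forces every payoff type of each agent to remain reasonably likely after the audit, so the agents still trust their signals.

The second step shows that the agents' distinguished types are exactly truthful. If alarms are likely, the monitor audits fully, and (3) rewards truth. If they are unlikely, one would like to apply (1). The obstacle is that different types of the monitor may audit differently, and (1) need not hold conditional on his type. The audit levels resolve this. Marginal bounties fall so quickly in $k$ that all types of the monitor choose equal or adjacent levels.

The third step bounds the probability of an audit. An audit that is much more likely than $\eta$ is informative essentially only about $\theta_0$. It then triggers no alarm, so the monitor would not call it.

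**Remark 1 (What the proof uses).** The proof uses only the optimality of the distinguished types' behavior, so the other types could have arbitrary utility functions. From CI, it uses only that the monitor's type is independent of the agents' type profile given $\theta$. The agents' errors may be correlated with one another.

## 6. The role of secrecy

### 6.1 Unrestricted perturbations

BFM prove their fragility theorem for observed actions, so secrecy alone might seem to explain Theorem 1. It does not.

**Proposition 1 (Secrecy is not enough).** *If $f$ is not Bayesian monotone, then no mechanism implements $f$ robustly to all information structures.*

The proof uses BFM's information structure, with trembles adapted to general extensive forms.

### 6.2 Observed actions

With observed actions, the two restrictions behave differently.

**Proposition 2 (KPT with observed actions).** *Suppose that $n\ge1$, the agents have private values and distinct types, $f$ is strictly incentive compatible, and the monitor has a stake in $f$. Then a two-stage mechanism with observed actions implements $f$ robustly to KPT structures.*

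When payoff types are independent and actions are observed, a sequential equilibrium under $\pi$ specifies at each history a belief about $\theta_i$ that is shared by $i$'s opponents. Say that the equilibrium has *nested supports* if the support of this belief never expands from one nonterminal history to the next. Madrigal, Tan and Werlang (1987) study restrictions of this kind. The property is automatic with two stages, but it is a real restriction with more.

**Proposition 3 (CI with observed actions).** *There are an environment with independent private values and an SCF $f$ that satisfy the hypotheses of Theorem 1 and have the following property. Suppose that a mechanism with observed actions has, under $\pi$, a sequential equilibrium with nested supports that induces $f$. Then there are arbitrarily small CI structures under which it has a sequential equilibrium with error at least $1/2$.*

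In this environment, a public two-stage mechanism is robust to KPT, a sealed two-stage mechanism is robust to CI, and no public two-stage mechanism is robust to CI. Incentive constraints force the agents to reveal their types in the same stage. Once they have done so, there is nothing left to bet on, and a challenge can be attributed to a monitor who knows that the reports were correct.

## 7. Discussion

Under the hypotheses of Theorem 1, the fragility found by BFM requires the failure of both KPT and CI. Under CI, the designer protects herself by leaving the agents uncertain about one another's reports and then checking that this uncertainty is intact.

The bounty may have to be large, although its expected value is $O(\eta)$. I have not determined whether the CI result extends to two players or to weakly incentive compatible rules. I also do not know whether the support restriction in Proposition 3 can be removed.

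## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Menus and alarms.** Let $p=\min_\theta\pi(\theta)$, and let $M$ bound $|u_i(\theta)|$ for all players and states. For a belief $\mu\in\Delta(\Theta\times X_i)$ of agent $i$ about the state and the other agents' reports, define $w(\mu)\in L^{X_i}$ by

$$
w(\mu)_x=\sum_\theta\mu(\theta,x)\,u_i(\theta).
$$

By Definition 2(a), $w(\mu)\ne0$. Hence the direction $d(\mu)=w(\mu)/|w(\mu)|$ is uniformly continuous in $\mu$.

Let $Q_i(\theta_i)$ be the set of directions $d(\mu)$ for which $\mu$ is certain that $i$'s payoff type is $\theta_i$. Let $W_i(\theta_i)\subseteq Q_i(\theta_i)$ be the set of directions of the beliefs

$$
\mu\big((\theta_0,\theta_i,x),x\big)=\lambda(\theta_0)\,\pi(x\mid\theta_0,\theta_i),\qquad\lambda\in\Delta(\Theta_0). \tag{4}
$$

These sets are compact. By (a), every $x$-component of every vector in $W_i(r_i)$ is nonzero. By (c), therefore, $W_i(r_i)\cap Q_i(\theta_i)=\varnothing$ for $r_i\neq\theta_i$. Choose $\kappa>0$ so that all those components have norm at least $4\kappa$ and

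$$
\operatorname{dist}\big(W_i(r_i),Q_i(\theta_i)\big)>6\kappa\quad\text{whenever } r_i\ne\theta_i. \tag{5}
$$

Let $Y_i$ be a finite set of unit vectors in $L^{X_i}$ that comes within $\kappa$ of every unit vector. Any maximizer of $w(\mu)\cdot y_i$ over $Y_i$ is then within $\kappa$ of $d(\mu)$. Agent $i$ raises an alarm if $\operatorname{dist}(y_i,W_i(r_i))>2\kappa$.

There is $\varphi\in(0,1)$ such that

$$
\operatorname{dist}\big(d(\mu),W_i(r_i)\big)\le3\kappa\ \Longrightarrow\ \mu(\Theta\times\{x\})\ge\varphi\ \text{ for all }x\in X_i. \tag{6}
$$

Indeed, the hypothesis gives $M\mu(\Theta\times\{x\})\ge|w(\mu)_x|\ge\kappa|w(\mu)|$, and $|w(\mu)|$ is bounded away from zero.

**Constants.** Make the following choices in order.

- Take $g>0$ and a full-support lottery $\ell^\circ$ such that the left sides of (1), and of (2) with $\ell^\circ$ in place of $a^\circ$, are at least $g$.
- Take $s>0$ such that $2nsM\le g/4$ and adding to $\ell^\circ$ any vector in $L$ of norm at most $2ns$ gives a lottery.
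- Using (b), take $\gamma>0$ such that $\mathbb E[u_i(\theta)\mid\theta_i]\cdot(v_i(\theta_i)-v_i(r_i))\ge\gamma$ for all agents and all $r_i\ne\theta_i$.
- Take $s'\in(0,1]$ with $2ns'M\le\gamma/2$.
- Let $\bar g=\min\{g,s\gamma\}$, and take an integer $K\ge16M/\bar g$.
- Let $\bar e=p\min\{\varphi/8,\ g/(16nM)\}$ and $B=(2M+1)/(p\bar e)$, and take $R>(8M+g)/(gp^2)$.

The bounties are given by $b_0=0$ and $b_k-b_{k-1}=BR^{K-k}/K$.

**Preliminaries.** Fix a CI or KPT structure of size $\eta$ and a sequential equilibrium $\sigma$. Throughout, $\eta$ is below a threshold that depends only on the environment and the constants above.

Let $\bar\sigma$ be the profile of the distinguished types' strategies, viewed as a profile in the unperturbed game. Payoffs are bounded by $M+b_K$. So for any strategy of type $t_i^*(\theta_i)$, the integrals of his payoff over the event $t_i=t_i^*(\theta_i)$ under $\hat\pi$ and under $\pi\otimes t^*$ differ by at most $2(M+b_K)\eta$. With $C_0=4(M+b_K)/p$, we obtain:

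> $(*)$ Every pure strategy used by $\bar\sigma_i(\theta_i)$ is within $C_0\eta$ of optimal against $\bar\sigma_{-i}$ under $\pi$.

Let $e$ be the probability under $\pi$ that some agent would raise an alarm if the agents followed $\bar\sigma$ and an audit were held. Let $e(\theta_0)$ be the same probability conditional on $\theta_0$. Full support gives

$$
p\,e\le e(\theta_0)\le e/p. \tag{7}
$$

Let $\sigma^m\to\sigma$ be totally mixed profiles that generate the equilibrium beliefs. Let $\nu^m$ be the distribution of $(\theta,t,r,k)$ under $(\hat\pi,\sigma^m)$, reweighted in proportion to $k$ and normalized. Pass to a subsequence along which $\nu^m\to\nu$ and, for each agent $i$ and each $\theta_i$, the $\nu^m$-distribution of $(\theta,r_{N\setminus\{i\}})$ given $t_i=t_i^*(\theta_i)$ converges. Call this limit $\mu_i[\theta_i]$.

Given $t_i$, agent $i$'s report is independent of the state and of the others' types and first-stage moves. So whatever type $t_i^*(\theta_i)$ reported, his stage-2 payoff is a constant plus a positive multiple of $w(\mu_i[\theta_i])\cdot y_i$. He therefore chooses $y_i$ within $\kappa$ of $d(\mu_i[\theta_i])$.

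**Lemma 1 (Few alarms imply few lies).** *If $e<\bar e$, then each distinguished type of each agent misreports with probability at most $\bar e/p$.*

*Proof.* Type $t_i^*(\theta_i)$ raises an alarm with probability at most $e/p<1$. Hence some report $r_i$ satisfies $\operatorname{dist}(d(\mu_i[\theta_i]),W_i(r_i))\le3\kappa$. By (5), this report is unique. Call it $\beta_i(\theta_i)$. Every other report is followed by an alarm, so the type reports $\beta_i(\theta_i)$ with probability at least $1-\bar e/p$.

It suffices to show that $\mu_i[\theta_i]$ assigns probability $1-O(\eta)$ to $i$'s payoff type being $\theta_i$. For small $\eta$, uniform continuity then places $d(\mu_i[\theta_i])$ within $\kappa$ of $Q_i(\theta_i)$, and (5) gives $\beta_i(\theta_i)=\theta_i$.

Under KPT this probability is one, because $\hat\pi(\theta,t^*(\theta))\ge p-\eta>0$.

Suppose instead that CI holds. Let $E$ be the event that every agent has the distinguished type corresponding to his true payoff type. Let $\eta'=2\eta/p$, and assume $\eta'\le\varphi/8$. In every state,

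$$
\hat\pi(E^c\mid\theta)\le\eta/(p-\eta)\le\eta'.
$$

Given $\theta$, the level $k$ is independent of the agents' types, so reweighting by $k$ preserves this conditional probability. Hence

$$
\nu(E^c)\le\eta'. \tag{8}
$$

Fix an agent $j$. Under $\nu$, his report is still drawn from his equilibrium strategy given $(\theta,t)$. Therefore

$$
\nu\big(r_j\ne\beta_j(\theta_j)\big)\le\eta'+\bar e/p\le\varphi/4. \tag{9}
$$

Since $n\ge2$, there is another agent $i$. By (8), his type is distinguished with $\nu$-probability at least $1/2$. Conditional on any distinguished type of positive $\nu$-probability, the distribution of $(\theta,r_{N\setminus\{i\}})$ is the corresponding $\mu_i[\theta_i]$, to which (6) applies. Thus $\nu(r_j=x_j)\ge\varphi/2$ for every $x_j\in\Theta_j$. By (9),

$$
\nu\big(\beta_j(\theta_j)=x_j\big)\ge\varphi/4\quad\text{for every }x_j\in\Theta_j .
$$

So $\beta_j:\Theta_j\to\Theta_j$ is onto, hence bijective, and every payoff type $\vartheta$ of agent $j$ has $\nu$-probability at least $\varphi/4$. Using (8) again,

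$$
\nu\big(t_j=t_j^*(\vartheta)\big)\ge\varphi/8,\qquad
\nu\big(t_j=t_j^*(\vartheta),\ \theta_j\ne\vartheta\big)\le\eta'.
$$

Hence $\mu_j[\vartheta]$ assigns probability at most $8\eta'/\varphi$ to $\theta_j\neq\vartheta$. ∎

**Lemma 2 (Truthful reports).** *Under $\bar\sigma$, every agent reports truthfully, and the monitor reports truthfully whenever $k<K$. If $e=0$, the monitor always chooses $k=0$.*

*Proof.* Consider type $\theta_0$ of the monitor, facing $\bar\sigma$ under $\pi$. Let $F(r_0,\theta_0)$ be his expected utility from $f(r)$, and let $D(\theta_0)$ be his expected utility from the audit lottery. Because his message is sealed, $D(\theta_0)$ and $e(\theta_0)$ do not depend on it. His payoff from $(r_0,k)$ is

$$
(1-k/K)\,F(r_0,\theta_0)+(k/K)\,D(\theta_0)+b_k\,e(\theta_0).
$$

Let $\Pi_k(\theta_0)$ be the maximum of this payoff over $r_0$, and let $c(\theta_0)=\max_{r_0}F(r_0,\theta_0)-D(\theta_0)\le2M$. Then

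$$
K\big[\Pi_k(\theta_0)-\Pi_{k-1}(\theta_0)\big]=BR^{K-k}e(\theta_0)-c(\theta_0). \tag{10}
$$

Next, suppose that type $\theta_i$ of an agent replaces a pure strategy that misreports by one that reports truthfully. Let $\Delta_a$ be the change in his utility from the audit lottery. Let $\Delta_f$ be the change in his utility from $f(r)$, computed with a truthful monitor. Both are at most $2M$ in absolute value, and by (3),

$$
\mathbb E[\Delta_a\mid\theta_i]\ge s\gamma-2nss'M\ge s\gamma/2. \tag{11}
$$

*Case 1: $e\ge\bar e$.* By (7) and the choice of $B$, the right side of (10) is at least $1$. By $(*)$, the monitor always chooses $K$. By (11) and $(*)$, the agents are truthful.

*Case 2: $e<\bar e$.* By Lemma 1, in every state the probability that some agent misreports is at most $g/(16M)$. So when the agents other than $i$ follow $\bar\sigma$, each inequality (1) still holds with slack at least $g/2$. Also $c(\theta_0)\ge g-g/8-g/4\ge g/2$.

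Assume $KC_0\eta\le g/4$. A misreport combined with $k<K$ costs the monitor at least $g/(2K)$, so $(*)$ excludes it. If $e=0$, then (10) is at most $-g/2$, so $(*)$ gives $k=0$.

Suppose that type $\theta_0$ uses level $k$ and that type $\theta_0'$, possibly the same, uses a level $k'\ge k+2$. By (10) and $(*)$,

$$
BR^{K-k-1}e(\theta_0)\le2M+g/4,\qquad BR^{K-k'}e(\theta_0')\ge g/4.
$$

By (7), $e(\theta_0')\le e(\theta_0)/p^2$. Hence $g/4\le(2M+g/4)/(Rp^2)$, contrary to the choice of $R$. So all levels in use lie in $\{k^*,k^*+1\}$ for some $k^*$.

An agent's gain from switching to the truth is therefore

$$
\mathbb E\Big[\big(1-\tfrac kK\big)\Delta_f+\tfrac kK\Delta_a\ \Big|\ \theta_i\Big]
\ \ge\ \big(1-\tfrac{k^*}K\big)\frac g2+\frac{k^*}K\,\frac{s\gamma}2-\frac{4M}K\ \ge\ \frac{\bar g}4 .
$$

By $(*)$, the agents are truthful. ∎

**Lemma 3 (Audits are rare).** *There is a constant $C_1$ such that the probability $q$ of an audit under $(\pi,\bar\sigma)$ is at most $C_1\eta$.*

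*Proof.* Suppose that $q>C_1\eta$, and fix an agent $i$ and a payoff type $\theta_i$. Define a measure $\omega$ on $\Theta\times X_i$ by

$$
\omega(\theta',x)=\mathbb E_{\hat\pi,\sigma}\big[k\,\mathbf 1\{t_i=t_i^*(\theta_i),\ \text{the state is }\theta',\ r_{N\setminus\{i\}}=x\}\big].
$$

Define $\bar\omega$ in the same way with $\pi\otimes t^*$ in place of $\hat\pi$. Then $\|\omega-\bar\omega\|_1\le2K\eta$, and $\bar\omega$ has mass at least $pq$. By Lemma 2, the normalization of $\bar\omega$ has the form (4).

For large $C_1$, the measure $\omega$ is nonzero, so its normalization is $\mu_i[\theta_i]$. The two normalizations are within $4K/(pC_1)$ of each other in $\ell^1$. Choose $C_1$ so large that this places $d(\mu_i[\theta_i])$ within $\kappa$ of $W_i(\theta_i)$. Then the type raises no alarm after his truthful report. Hence $e=0$, and Lemma 2 gives $q=0$, a contradiction. ∎

**Completing the proof.** By Lemmas 2 and 3, the error under $(\pi,\bar\sigma)$ is at most $C_1\eta$. The error under $(\hat\pi,\sigma)$ is therefore at most $(C_1+1)\eta$, which proves part 1.

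For part 2, let everyone report truthfully and let the monitor choose $k=0$. Generate beliefs by trembles whose probabilities do not depend on types, and assign pure best responses in stage 2. These beliefs have the form (4), so truthful agents raise no alarm. The first-stage moves are optimal by (1) and (10). ∎

### A.2 A completion lemma

Propositions 1 and 3 use the following standard device, which goes back to Selten (1975).

**Lemma 4 (Completion).** *In a finite game with perfect recall, prescribe a convergent sequence of totally mixed behaviors at some of the information sets. Along a subsequence, these extend to totally mixed profiles that converge, together with their Bayesian beliefs, to an assessment with no profitable one-shot deviation at the remaining information sets. If there is also none at the prescribed information sets, the assessment is a sequential equilibrium.*

*Proof.* For each large $m$, hold the $m$th prescribed behavior fixed. Take a Nash equilibrium of the agent normal form on the remaining information sets, with every move required to have probability at least $1/m$. Pass to a convergent subsequence. A move that is suboptimal in the limit eventually has probability $1/m$, so it is unused in the limit. The last claim is the one-shot deviation principle: a consistent assessment with no profitable one-shot deviation is sequentially rational (Hendon, Jacobsen and Sloth 1996). ∎

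### A.3 Proof of Proposition 1

Suppose that a mechanism implements $f$ robustly to all structures. Let $\hat\sigma$ be a sequential equilibrium under $\pi$, supported by totally mixed profiles $\hat\sigma^m$. It induces $f$. Let $\alpha$ be a deception at which Bayesian monotonicity fails.

As in Jackson (1991), $\hat\sigma\circ\alpha$ is a Bayes–Nash equilibrium. Indeed, any strategy of player $i$ against $\hat\sigma_{-i}$ induces a map $y$ from $\Theta_{-i}$ to expected outcomes that no type strictly prefers to $f$. So no type strictly prefers $y\circ\alpha_{-i}$ to $f\circ\alpha$.

**The information structure.** Following BFM, give each type a *role*. The distinguished type $(\theta_i,0)$ has role $\alpha_i(\theta_i)$. Type $(\theta_i,1)$ has role $\theta_i$. For $\theta_i\notin\alpha_i(\Theta_i)$, there is also a type $(\theta_i,2)$ with role $\theta_i$.

Draw $\theta$ from $\pi$. With probability $1-\varepsilon$ (the first branch), each player has type $(\theta_i,0)$. Otherwise (the second branch), types are drawn independently: player $i$ has type $(\theta_i,1)$ with probability $1/2$, and otherwise a uniformly chosen other type with role $\theta_i$. The size is at most $\varepsilon$.

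If everyone follows $\hat\sigma$ according to his role, then play is optimal conditional on each branch. So this is a Bayes–Nash equilibrium, and its error is at least $(1-\varepsilon)\min_\theta\pi(\theta)$. It remains to support its outcome by a sequential equilibrium.

**Trembles.** A realization plan gives the probability of each sequence of a player's own moves. Let $\chi^m$ and $\chi$ be the plans of $\hat\sigma_i^m(\theta_i)$ and $\hat\sigma_i(\theta_i)$. Prescribe the plan $2\chi^m-\chi$ for type $(\theta_i,1)$. It is strictly positive for large $m$, and the associated behavior converges to $\hat\sigma_i(\theta_i)$ at every information set.

For every other type, prescribe his role's strategy, with trembles of probability $\tau_m$, at the information sets that this strategy does not itself preclude. Take $\tau_m$ negligible relative to the smallest probability of a node under $\hat\sigma^m$, and apply Lemma 4. In the second branch, the average plan of a player with payoff type $\theta_i$ is then $\chi^m+O(\tau_m)$.

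**Sequential optimality.** The limit profile is realization-equivalent to the Bayes–Nash equilibrium above, so it is optimal at information sets of positive probability. Consider any other prescribed information set. Either the player has type $(\theta_i,1)$, which excludes the first branch, or no profile of opposing roles reaches the information set under $\hat\sigma$, so that the first branch has weight $O(\tau_m)$.

In both cases, his limit belief about the state and the node equals his role's belief under $\hat\sigma$. Opponents who have left their prescribed information sets have weight $O(\tau_m)$, so he expects them to continue according to $\hat\sigma$. His role's strategy is therefore optimal. Lemma 4 gives a sequential equilibrium, and letting $\varepsilon\to0$ contradicts robustness. ∎

### A.4 Proof of Proposition 2

Modify the mechanism of Theorem 1 as follows. Make all moves public. In stage 2, each agent names a type $y_i\in\Theta_i$, and he raises an alarm if $y_i\ne r_i$. In (3), replace $y_i(r_{N\setminus\{i\}})$ by $v_i(y_i)$. Set $\bar e=pg/(16nM)$, and choose the other constants as before.

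Under a small KPT structure, type $t_i^*(\theta_i)$ knows his utility function, so he names $\theta_i$ at every stage-2 history. An alarm is thus equivalent to a misreport, and Lemma 1 is immediate. The distinguished types' second-stage choices do not depend on the history, so the proof of Lemma 2 applies unchanged. The agents are truthful, hence $e=0$, and so the monitor chooses $k=0$ and reports truthfully. The error is at most $\eta$. ∎

### A.5 Proof of Proposition 3

**The environment.** Two agents have independent, uniform payoff types in $\{0,1,2\}$, and the monitor has a single payoff type. The decisions are $a^r$ for $r\in\{0,1,2\}^2$, and $f(\theta)=a^\theta$. The monitor's utility is $1$ at $a^{(0,0)}$ and $0$ elsewhere. Agent $i$'s utility from $a^r$ is minus the cost below, where $j$ is the other agent and each cell lists the costs of types $0,1,2$.

| | $r_j=0$ | $r_j=1$ | $r_j=2$ |
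|---|---|---|---|
| $r_i=0$ | 0, 0, 0 | 16, 16, 16 | 0, 0, 0 |
| $r_i=1$ | 8, 7, 6 | 8, 4, 0 | 1, 2, 3 |
| $r_i=2$ | 12, 6, 0 | 8, 8, 8 | 0, 0, 0 |

The row sums are $(16,16,16)$, $(17,13,9)$ and $(20,14,8)$, so $f$ is strictly incentive compatible. The types have the same nonconstant costs in the first row and different costs in the second, so they are distinct. The monitor has a stake in $f$. Note that type 1's utility is the average of the utilities of types 0 and 2.

Call two types of agent $i$ *compatible* under $\rho\in\Delta(\Theta_j)$ if neither gains by reporting the other when $r_j$ has distribution $\rho$. We need two facts.

- **(F1)** If $\rho(0)\rho(1)=0$, then type 1 is compatible with no other type. If $\rho(1)=0$, type 1 strictly prefers both misreports. If $\rho(0)=0$, compatibility with type 0 requires $8\rho(1)\le\rho(2)\le6\rho(1)$, and compatibility with type 2 requires $\frac83\rho(1)\le\rho(2)\le2\rho(1)$. Both are impossible.
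- **(F2)** If $\rho(1)=1$, then no two types are compatible. This follows from (F1) and the fact that type 0 then prefers report 2.

**Simultaneous revelation.** Let $\hat\sigma$ be the given equilibrium, supported by totally mixed profiles $\hat\sigma^m$. At each on-path history, the posterior is a product $\rho=\rho_1\otimes\rho_2$. Any two types in the support of $\rho_i$ are compatible under $\rho_j$, because each can imitate the other from then on. At terminal on-path histories both supports are singletons, because $f$ is injective.

Call an on-path history *open* if both supports contain $0$ and $1$. The initial history is open. At an open history, each on-path move of an agent determines the next posterior about him, and all combinations of these moves occur.

Suppose that some on-path move of agent $j$ leads to $\rho_j(0)\rho_j(1)=0$. By (F1), every move used by type 1 of agent $i$ identifies him. By (F2), every on-path move of $j$ then identifies $j$'s type. One of these moves identifies type 1, so by (F2) every on-path move of $i$ identifies $i$'s type. Call such an open history *revealing*. Thus play passes through open histories until it reaches a revealing one.

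**The information structure.** Agent $i$ observes $t_i\in\{0,1,2\}$, and the monitor observes $z=(z_1,z_2)\in\{0,1\}^2$. The triples $(\theta_i,t_i,z_i)$ are independent across agents, with probabilities proportional to these weights:

| $(0,0,0)$ | $(1,1,0)$ | $(2,2,0)$ | $(0,1,0)$ | $(2,1,0)$ | $(0,0,1)$ | $(0,1,1)$ |
|---|---|---|---|---|---|---|
| $1$ | $1-2\varepsilon$ | $1$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ |

The distinguished types are $t_i=\theta_i$ and $z=(0,0)$. The structure satisfies CI and has size $O(\varepsilon)$. Given $z_i=0$, the signal $t_i$ is uniform, and an agent with signal $t_i$ has exactly the expected utility function of payoff type $t_i$. Given $z_i=1$, his payoff type is $0$.

**The path.** Let $\alpha(0)=\alpha(1)=0$ and $\alpha(2)=2$. Every type of the monitor follows $\hat\sigma_0$. Agent $i$ follows $\hat\sigma_i$ in role $t_i$ before a revealing history, and in role $\alpha(t_i)$ at that history and afterward.

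Type 0 is in both supports at the revealing history, so the outcome is $a^{(\alpha(t_1),\alpha(t_2))}$ with no bounty. The error tends to $5/9$ as $\varepsilon\to0$. Each agent has cost zero in every state of positive probability, which is the lowest possible cost.

Prescribe this behavior at the information sets that it reaches with positive probability, with the following trembles. Let $\tau=\tau_m$ be negligible relative to the smallest probability of a node under $\hat\sigma^m$. The agents tremble with probability $\tau^4$. The monitor trembles with probability $\tau^{1+z_1+z_2}$ before a revealing history, and with probability $\tau^{3-z_1-z_2}$ at that history and afterward.

**Play after the monitor deviates.** An *exit* is a history at which the monitor alone has just left this path. It is *early* if he moved before a revealing history, and *late* otherwise.

- At an early exit, the posterior concentrates on $z=(0,0)$, and the signals are distributed according to $\hat\sigma$'s beliefs. Assign role $t_i$ to agent $i$.
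- At a late exit, the moves identify roles $r\in\{0,2\}^2$. The posterior concentrates on the monitor type with $z_i=1$ exactly when $r_i=0$, and hence on $\theta=r$. Assign role $r_i$ to agent $i$.

Call a type *live* at the exit if it has positive probability in the limit posterior. Profiles outside the support of that posterior have relative weight $O(\tau)$. At the exit and all its successors, prescribe $\hat\sigma^m$ to the live types in their assigned roles. Complete the profile using Lemma 4.

By the choice of $\tau$, live types remain certain that their opponents are live. Their beliefs about roles are the limits obtained by updating $\hat\sigma$'s belief at the exit with the subsequent likelihoods under $\hat\sigma^m$. These limits equal $\hat\sigma$'s beliefs, because nested supports ensure that types excluded at the exit never regain positive probability. Each live type also has the expected utility function of his role. So the prescribed behavior after every exit is optimal.

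**Optimality on the path.** The agents cannot improve on zero cost. Consider monitor type $z$ at a history $h$ that he reaches with positive probability. Moves in the support of $\hat\sigma_0$ leave the outcome unchanged.

Fix a continuation plan that begins with any other move. Let $V(r)\ge0$ be its payoff when the agents follow $\hat\sigma$ from $h$ in roles $r$. Let $\rho$ be $\hat\sigma$'s belief at $h$. Since $\hat\sigma$ is sequentially rational and induces $f$,

$$
\sum_r\rho(r)V(r)\le\rho(0,0). \tag{12}
$$

Let $\rho'$ be type $z$'s belief about the roles in use at $h$. Every agent type that he considers possible is live at the resulting exit, so the deviation pays $\sum_r\rho'(r)V(r)$.

If $h$ follows a revealing history, then $\rho'=\rho$. If $h$ is open, his belief about $t_i$ is $\rho_i$ when $z_i=0$, and is proportional to $(\rho_i(0),\varepsilon\rho_i(1),0)$ when $z_i=1$. At a revealing history, the mass on signal 1 is in addition moved to role 0. Thus at every open history, $\rho'$ is supported within the support of $\rho$, and $\rho'(r)/\rho(r)$ is largest at $r=(0,0)$. In all cases, (12) and $V\ge0$ give

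$$
\sum_r\rho'(r)V(r)\le\rho'(0,0).
$$

Staying on the path pays the probability that both signals lie in $\{0,1\}$, which is at least $\rho'(0,0)$. So no deviation is profitable, and Lemma 4 gives a sequential equilibrium. For small $\varepsilon$, its error exceeds $1/2$. ∎
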